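# Denoisers Are Sufficient under Gaussian Noise: A Dimension-Free Bound with an Application to Heterogeneous Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional average treatment effects (CATEs) are often estimated on a representation that was learned without treatments or outcomes. We prove that the unsupervised fit of such a representation bounds what it discards. We assume that the covariates are an arbitrary latent signal plus Gaussian noise of known level, independent of the signal, treatment and outcome. Fit any Gaussian location mixture with finite second moment to the covariates, with Hellinger error $H$. Then the regression function of every $[0,1]$-valued outcome is within squared error $C(L^{-2}+H)$ of an $L$-Lipschitz function of the fitted denoiser, where $C$ is an absolute constant. Hence the excess risk of any encoder, linear or not, is of order at most $H$ plus the root-mean-square error with which the denoiser can be decoded from it. The bound involves no dimension, rank, separation or signal strength, and its exponents are optimal. Under positivity, it also controls the squared CATE error and the bias of the average effect, relative to adjusting for all covariates. As an application, we find the semi-supervised minimax CATE rate, up to logarithms, for a uniform latent variable with smooth outcome and propensity functions and an analytic generator whose strength may lie anywhere below a large enough bound.

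## 1 Introduction

An average treatment effect (ATE) summarizes a population. A decision about one person calls for the conditional average treatment effect (CATE) at that person's covariates. In observational studies the covariates must also remove confounding, so analysts record many of them. Nonparametric CATE rates deteriorate quickly with their number $d$.

Zhang, Berrevoets and van der Schaar (2022) proposed a remedy for data generated by a latent variable of dimension $d^*<d$. They fit an energy-based model (EBM) to the covariates alone and pass its internal representation to any CATE learner. They show that this representation is identifiable up to an additive constant. The step that would make the pipeline valid is argued informally, by analogy with denoising autoencoders: a representation that explains the covariates should also predict the treatment and the outcome. We ask whether this is true, and how good the fit must be.

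It is false for their representation, which at an exact fit retains only the value of the energy. We show that it is true for the *gradient* of the energy when the covariates carry Gaussian noise, as in their simulations. This gradient determines the denoiser, that is, the posterior mean of the signal. Sufficiency of the exact denoiser is classical. The difficulty is stability, since the denoiser can be very ill-conditioned and the direct argument loses a factor $\sqrt d$.

**Contributions.** We assume throughout that outcomes are bounded and that the covariates contain independent Gaussian noise of known level. Our main result, Theorem 3.2, bounds the excess risk of any encoder on every task by an outcome-free quantity, with an absolute constant. The law of the signal is arbitrary. In particular, for a square-integrable signal, an autoencoder with excess denoising loss $\epsilon$ has excess risk $O(\sqrt\epsilon)$ on every task.

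Theorem 4.1 transfers the bound to CATEs and ATEs under positivity. Theorems 4.2 and 6.2 give matching rates, up to logarithms, with $n$ labelled and $N$ unlabelled individuals. For a uniform $d^*$-dimensional latent variable, $\alpha$-smooth outcome and propensity functions, and analytic generators of any strength up to a large enough bound, the rate is
$$n^{-\frac{2\alpha}{2\alpha+d^*}}+\min\Big\{1,\frac dn,\sqrt{\frac dN}\Big\}.$$

## 2 Setup

An individual has covariates $X\in\mathbb R^d$ with density $p$, a treatment $A\in\{0,1\}$ and an outcome $Y$. Write
$$\mu_a(x)=\mathbb E[Y\mid X=x,A=a],\qquad \tau=\mu_1-\mu_0 .$$
Under consistency and ignorability given $X$, the function $\tau$ is the CATE. If ignorability holds only given a latent variable, $\tau$ is what adjustment for all covariates delivers. In both cases we measure the cost of replacing $X$ by a representation.

**Assumption 2.1 (Boundedness and positivity).** $Y\in[0,1]$, and $\mathbb P(A=a\mid X)\ge\delta>0$ for $a=0,1$.

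**Assumption 2.2 (Noisy covariates).** $X=S+\xi$, where $\xi\sim N(0,I_d)$ is independent of $(S,A,Y)$.

The law $\nu$ of the signal $S$ is arbitrary. The simulations of Zhang et al. take $S=g(U)$ for a latent variable $U$ and a neural network $g$. A known noise covariance reduces to the identity by whitening. A known lower bound on it also suffices, because the excess noise can be moved into $S$.

**Definition 2.3 (Insufficiency).** A *task* is a random variable $T\in[0,1]$ such that $(S,T)$ is independent of $\xi$. The *insufficiency* of a measurable map $\phi$ is
$$\mathcal I(\phi)=\sup_T\ \mathbb E\big(\mathbb E[T\mid X]-\mathbb E[T\mid\phi(X)]\big)^2 .$$

We write $\gamma$ for the standard Gaussian density, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(p)$ norm. The Hellinger distance is given by $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

**Why independent noise?** An outcome-free criterion cannot certify a representation unless something ties the outcome to the covariate distribution. If $X\sim\gamma$ and the outcome may depend on $\xi$, every direction is equally likely to matter. Assumption 2.2 is the only tie we use. For arbitrary data it can be enforced by adding noise, and our bounds then concern prediction from the corrupted input.

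## 3 Model

The EBM of Zhang et al. consists of $k$ densities proportional to $\exp(-\beta_j^\top f_\theta(x))$. Here $\beta_1,\dots,\beta_k$ is a fixed orthonormal basis of $\mathbb R^k$, and all $k$ densities are trained towards $p$.

**Proposition 3.1.** *If all $k$ densities equal $p$, then $f_\theta(x)=-\log p(x)\sum_j\beta_j+c$ for a constant vector $c$. Under Assumption 2.2, $\mathcal I(f_\theta)$ can then be arbitrarily close to its largest possible value $1/4$.*

We build a different representation in two steps.

**Step 1.** Fit a Gaussian location mixture $\hat p=\hat\nu*\gamma$, where $\hat\nu$ has finite second moment. Examples are finite mixtures, whose energy is a quadratic minus a log-sum-exp, and latent variable models with a neural generator and unit Gaussian output noise. By Tweedie's formula (Efron, 2011), the posterior mean of the signal in the fitted model is
$$\hat m(x)=x+\nabla\log\hat p(x).$$
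It does not involve the partition function. Its population version $m(x)=x+\nabla\log p(x)$ is determined by $p$, so it is identifiable without auxiliary variables.

**Step 2.** Compress the denoiser with a measurable encoder $\phi$ and a measurable decoder $\psi$ with values in $\mathbb R^d$. The *unsupervised error* is
$$\Delta=H(p,\hat p)+\|\hat m-\psi\circ\phi\|.\tag{1}$$

**Theorem 3.2.** *There is an absolute constant $C$ such that the following holds under Assumption 2.2, for every $d$, every $\nu$ and every $\hat p$ as in Step 1. For every task $T$ and every $L>0$, there is an $L$-Lipschitz function $F:\mathbb R^d\to[0,1]$ with*
$$\mathbb E\big(\mathbb E[T\mid X]-F(\hat m(X))\big)^2\le C\big\{L^{-2}+H(p,\hat p)\big\}.\tag{2}$$
*Consequently, every encoder and decoder satisfy*
$$\mathcal I(\phi)\le C\Delta.\tag{3}$$

Two special cases correspond to the usual ways of training.

- *Density fitting.* If $\hat m$ is a function of $\phi$, then $\mathcal I(\phi)\le CH(p,\hat p)$. This covers the posterior of any fitted model from Step 1, however much its latent variable differs from the true one. It also covers projection onto any subspace that supports $\hat\nu$.
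- *Denoising.* If $\mathbb E|S|^2<\infty$, we may take $\hat p=p$. Then
$$\mathcal I(\phi)\le C\Big(\mathbb E|S-\psi(\phi(X))|^2-\mathbb E|S-m(X)|^2\Big)^{1/2}.\tag{4}$$
Only the excess denoising loss appears, so the signal need not be recoverable. For Lipschitz $\psi\circ\phi$, this excess equals $\mathbb E[\,|\psi(\phi(X))-X|^2+2\operatorname{div}(\psi\circ\phi)(X)]$ up to an additive constant (Stein, 1981). It can therefore be minimized from covariates alone.

To see the difficulty, note that the symmetrized Kullback–Leibler divergence between the posteriors at $x$ and $x'$ is $\langle x-x',m(x)-m(x')\rangle$. This proves exact sufficiency. But two inputs with the same code can be $\sqrt d$ apart, so the identity gives a bound that grows with $d$.

Our proof compares subpopulations instead of points. We show that two subpopulations with nearby distributions of $\hat m$ have nearby task averages, unless they are very rare. Convexity of entropy under optimal transport makes this comparison dimension-free. A duality argument then produces $F$. All proofs are in Appendix A.

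## 4 Method

A learner that is given $\phi(X)$ in place of $X$ estimates
$$\tau_\phi(x)=\mathbb E[Y\mid\phi(X)=\phi(x),A=1]-\mathbb E[Y\mid\phi(X)=\phi(x),A=0].$$
This can differ from $\tau$ through lost heterogeneity and through new confounding. The unsupervised error controls both.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, with $C$ depending only on $\delta$,*
$$\|\tau_\phi-\tau\|^2\le C\Delta,\qquad|\mathbb E\tau_\phi(X)-\mathbb E\tau(X)|\le C\Delta .$$
*Suppose also that, for some $R\ge1$ and every $r\le R$, the range of $\psi$ is covered by $(R/r)^k$ balls of radius $r$. Then a histogram T-learner on the representation, fitted to $n$ independent individuals, satisfies*
$$\mathbb E\|\hat\tau-\tau\|^2\le C\big\{\Delta+(R^k/n)^{1/(k+1)}\big\}.$$

The last bound assumes no smoothness of the outcome or propensity functions. When they are smooth in the latent variable, faster rates are available.

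Fix known features $b:[0,1]^{d^*}\to\mathbb R^D$ with $|b|\le1$, such as rescaled polynomials or splines. For $R\ge1$, let $\mathcal M(b,R)$ contain the following models.

- $U$ is uniform on $[0,1]^{d^*}$, and $X=Gb(U)+\xi$ for a matrix with $\|G\|_F\le R$.
- $Y\in[0,1]$, and $\xi\sim N(0,I_d)$ is independent of $(U,A,Y)$.
- $\mathbb P(A=1\mid U=u)\in[\delta,1-\delta]$.
- The functions $\mathbb P(A=1\mid U=u)$ and $\mathbb E[Y\mid A=a,U=u]$ lie in a fixed Hölder ball of order $\alpha$, large enough to contain the coordinate functions.

There is no lower bound on $G$, and the generator need not be injective.

We observe $n\ge1$ complete records and $N\ge1$ further covariate vectors, all independent. From the latter we fit $\hat G$ in Hellinger distance, and we let $\phi$ project onto its column space. We then run least squares on $\phi(X)$. Appendix A.4 gives the details.

**Theorem 4.2.** *Let $\Lambda=\log(3RnN)$. There is an estimator such that, uniformly over $\mathcal M(b,R)$,*
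$$\mathbb E\|\hat\tau-\tau\|^2\le C\Big\{n^{-\frac{2\alpha}{2\alpha+d^*}}+\frac{D^2\Lambda}{n}+\min\Big(1,\frac{Dd\Lambda}{n},\sqrt{\frac{Dd\Lambda}{N}}\Big)\Big\},$$
*where $C$ depends only on $\delta$, $d^*$ and the Hölder ball.*

*Call a generator $g$ analytic if $|g|\le R$ and, for a fixed $B$ and every $j$, it is uniformly within $Re^{-j/B}$ of a polynomial map of degree $j$. If $Gb$ is replaced by an analytic generator, the bound holds with $D=O(\Lambda^{d^*})$, and $C$ also depends on $B$.*

For analytic generators, the rate available with $U$ observed is thus reached, up to logarithms, once $N$ is of order $d\,n^{4\alpha/(2\alpha+d^*)}$.

## 5 Related works

**Identifiability theory.** Khemakhem et al. (2020) and Zhang et al. (2022) give conditions under which an EBM determines its representation. Nelson et al. (2026) study identifiability for further model classes, including masked autoencoders. Proposition 3.1 shows that identifiability does not imply sufficiency. Sufficiency of the exact denoiser follows from the mean parametrization of exponential families (Brown, 1986). We are not aware of an earlier dimension-free quantitative version.

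**Representation learning.** The closest guarantees concern two views of an observation. Tosh et al. (2021) assume that each view predicts the label almost as well as both. Lee et al. (2021) analyse reconstruction of one view from the other, under approximate conditional independence and rank conditions. Oko et al. (2025) derive approximate sufficiency from a contrastive loss on paired data. The first two works obtain linear predictors, whereas ours are Lipschitz. In exchange, Theorem 3.2 uses a single view and has no redundancy or conditioning parameter.

Vincent (2011) connected denoising with the score matching of Hyvärinen (2005). Cheng et al. (2026) obtain semi-supervised rates governed by the dimension of a learned representation. Jiang and Zhang (2009) and Saha and Guntuboyina (2020) convert Hellinger error into denoiser error, with logarithmic and dimensional factors. Our proof does not require $\hat m$ to be close to $m$.

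**Latent confounders and factor models.** Kallus et al. (2018), Feng (2020) and Deaner et al. (2025) use many informative proxies to recover latent confounders. Fan and Gu (2024) reduce the dimension of regression under pervasive factors. We allow arbitrarily weak signals and compare with adjustment for the observed covariates. Melnychuk et al. (2024) bound representation-induced confounding through sensitivity analysis. Cao (2026) shows that covariate-only objectives cannot certify sufficiency in general. Ţifrea et al. (2023) analyse the trade-off between labelled and unlabelled data for two Gaussian classes.

**Optimal transport.** We use Brenier's (1991) theorem and McCann's (1997) displacement convexity, in the form for generalized geodesics developed by Ambrosio et al. (2008). The auxiliary minimization in our proof is modelled on the proximal step of Jordan, Kinderlehrer and Otto (1998).

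## 6 Optimality

We now examine whether the two bounds above can be improved.

### 6.1 The sufficiency bound

**Proposition 6.1.** *Let $d=1$, let $S=\pm a$ with equal probabilities for $a\in(0,1]$, and let $T=\mathbf 1\{S>0\}$. A constant encoder has insufficiency at least $ca^2$, for an absolute $c>0$. With the zero decoder it has $\Delta\le2a^2$, both for $\hat p=\gamma$ and for $\hat p=p$. For $\hat p=p$ and $L=1/(4a)$, the left side of (2) is at least $cL^{-2}$ for every $L$-Lipschitz $F$.*

So none of the exponents in (2), (3) and (4) can be improved.

### 6.2 CATE estimation

Let $\mathbf 1_j(u)$ indicate that $u_1$ lies in the $j$-th of $K$ equal intervals of $[0,1]$. Consider the $D=d^*+2K$ features
$$b_K(u)=(d^*+2)^{-1/2}\Big(u,\ \big(\mathbf 1_j(u),\,(2u_{d^*}-1)\mathbf 1_j(u)\big)_{j\le K}\Big).$$

**Theorem 6.2.** *Suppose that $d>d^*$, that $K=1$ or $d^*\ge2$, and that $R\ge CK^2nN$. Then every estimator satisfies*
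$$\sup_{\mathcal M(b_K,R)}\mathbb E\|\hat\tau-\tau\|^2\ge c\Big\{n^{-\frac{2\alpha}{2\alpha+d^*}}+\min\Big(1,\frac{Dd}{n},\sqrt{\frac{Dd}{N}}\Big)\Big\},$$
*where $c,C>0$ depend only on $d^*$ and the Hölder ball.*

For these features, Theorem 4.2 is optimal up to a factor $\Lambda$ whenever $D^2\le n^{d^*/(2\alpha+d^*)}$. For $K=1$ the generators are affine, hence analytic. The rate displayed in Section 1 is therefore minimax for analytic generators, up to powers of $\Lambda$, when $d>d^*$ and $R\ge CnN$.

## 7 Conclusions

When covariates contain independent Gaussian noise of known level, a representation that suffices for denoising nearly suffices for every bounded task. The loss is at most a constant times the unsupervised error, in any dimension. In this model, the result justifies outcome-free preprocessing for CATE estimation, provided that the representation retains the gradient of the energy.

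Several questions remain. Our argument does not cover categorical covariates with masking noise.ractical training is also outside its scope, since the estimator in Theorem 4.2 uses exhaustive search. Finally, the bounds concern only what the representation loses. Confounding that survives adjustment for all covariates is not removed.

## A Proofs

### A.1 Proof of Proposition 3.1

Taking logarithms gives $\beta_j^\top f_\theta=-\log p+c_j$ for each $j$. Expanding $f_\theta$ in the basis $(\beta_j)$ gives the formula.

Now let $S=\pm a$ with equal probabilities and $T=\mathbf 1\{S>0\}$. Then $p$ is even, while $\mathbb E[T\mid X]-\frac12=\frac12\tanh(aX)$ is odd. Hence $\mathbb E[T\mid f_\theta(X)]=\frac12$, and $\mathcal I(f_\theta)\ge\frac14\mathbb E\tanh^2(aX)\to\frac14$ as $a\to\infty$. ∎

### A.2 Proof of Theorem 3.2

The proof uses Lemmas A.1 and A.2 from Section A.7. Write $p=\gamma e^\Psi$, where
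$$\Psi(x)=\log\int e^{\langle s,x\rangle-|s|^2/2}\,\nu(ds).$$
This function is smooth and convex, and $\Psi(x)\le|x|^2/2$. Thus $|\Psi|$ grows at most quadratically and $\nabla\Psi=m$ at most linearly. Define the midpoint gap
$$\mathcal B(x,x')=\tfrac12\Psi(x)+\tfrac12\Psi(x')-\Psi\big(\tfrac{x+x'}2\big)\ge0 .$$
The posterior of $S$ is $\nu_x(ds)=e^{\langle s,x\rangle-|s|^2/2-\Psi(x)}\nu(ds)$, so $\int\sqrt{d\nu_x\,d\nu_{x'}}=e^{-\mathcal B(x,x')}$.

Let $f(x)=\mathbb E[T\mid X=x]=\int\mathbb E[T\mid S=s]\,\nu_x(ds)$. Then
$$(f(x)-f(x'))^2\le\mathrm{TV}(\nu_x,\nu_{x'})^2\le1-e^{-2\mathcal B(x,x')}\le\min\{1,2\mathcal B(x,x')\}.\tag{5}$$

Hats denote the same objects for $\hat\nu$. Put $\eta=H(p,\hat p)$. Call a random pair $(X_0,X_1)$ *$q$-typical* if both marginals have densities at most $\hat p/q$. Such a pair is square integrable. For a random vector $W$, write $\|W\|_2^2=\mathbb E|W|^2$.

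**Step 1: from the true posterior to the fitted posterior.** We claim that every $q$-typical pair satisfies
$$\big(\mathbb Ef(X_0)-\mathbb Ef(X_1)\big)^2\le4\,\mathbb E\hat{\mathcal B}(X_0,X_1)+12\eta/\sqrt q.\tag{6}$$

We first recouple the pair so that its midpoint cannot concentrate. Let $\bar X=(X_0+X_1)/2$ and $Z=\hat m(\bar X)+\varepsilon\zeta$, where $\varepsilon>0$ and $\zeta$ is an independent standard Gaussian vector. Let $W_i$ be the rearrangement of $X_i$ along $Z$ from Lemma A.1, and let $M=(W_0+W_1)/2$. Then $\mathbb E\langle Z,M-\bar X\rangle\ge0$. By convexity,
$$\mathbb E\hat\Psi(M)-\mathbb E\hat\Psi(\bar X)\ge\mathbb E\langle Z-\varepsilon\zeta,M-\bar X\rangle\ge-\varepsilon\sqrt d\,(\|X_0\|_2+\|X_1\|_2).$$
The marginals are unchanged. Abbreviating $\hat{\mathcal B}=\hat{\mathcal B}(W_0,W_1)$, we obtain
$$\mathbb E\hat{\mathcal B}\le\mathbb E\hat{\mathcal B}(X_0,X_1)+O(\varepsilon).\tag{7}$$

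Let $u=\Psi-\hat\Psi=\log(p/\hat p)$ and $v=\min(1,|u|)$. Since $v\le3|e^{u/2}-1|$, we have $\int v^2\hat p\le9\eta^2$. Also,
$$\mathcal B(W_0,W_1)=\hat{\mathcal B}+\tfrac12u(W_0)+\tfrac12u(W_1)-u(M).$$
Combining (5) with $v(M)\le v(M)e^{-\hat{\mathcal B}}+\hat{\mathcal B}$ gives
$$(f(W_0)-f(W_1))^2\le4\hat{\mathcal B}+v(W_0)+v(W_1)+2v(M)e^{-\hat{\mathcal B}}.\tag{8}$$

By typicality, $\mathbb Ev(W_i)^2\le9\eta^2/q$. By log-concavity of $\gamma$, the densities $\rho_i$ of $W_i$ satisfy
$$\sqrt{\rho_0(W_0)\rho_1(W_1)}\le q^{-1}\hat p(M)e^{\hat{\mathcal B}}.$$
Inequality (15) with $\varphi=v^2\hat p$ therefore gives $\mathbb E[v(M)^2e^{-\hat{\mathcal B}}]\le9\eta^2/q$. By Cauchy–Schwarz, each of $v(W_0)$, $v(W_1)$ and $v(M)e^{-\hat{\mathcal B}}$ has mean at most $3\eta/\sqrt q$. Take expectations in (8), use (7), and let $\varepsilon\to0$. This proves (6).

**Step 2: from the fitted posterior to its mean.** Let $h:\mathbb R^d\to[0,1]$ satisfy
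$$(h(x)-h(x'))^2\le2\hat{\mathcal B}(x,x')\quad\text{for all }x,x'.\tag{9}$$
We claim that, for every $q$-typical pair and every $\lambda\in(0,\frac12]$,
$$|\mathbb Eh(X_0)-\mathbb Eh(X_1)|\le\sqrt{2\lambda\log(1/q)}+\sqrt{2/\lambda}\ \|\hat m(X_0)-\hat m(X_1)\|_2.\tag{10}$$

Work on a probability space carrying the pair and an independent standard Gaussian vector $\zeta$. Write $\mathrm{KL}(W\,\|\,\cdot)$ for the divergence of the law of $W$. For square-integrable $W,Z$ and $\beta\ge0$, define
$$\begin{aligned}J_\beta(W,Z)&=\lambda\,\mathrm{KL}(W\|\hat p)+\mathbb E\big[\hat\Psi(W)-\langle W,Z\rangle-\beta h(W)\big]\\&=\lambda\,\mathrm{KL}(W\|\gamma)+\mathbb E\big[(1-\lambda)\hat\Psi(W)-\langle W,Z\rangle-\beta h(W)\big],\end{aligned}$$
and let $V_\beta(Z)=\inf_WJ_\beta(W,Z)$.

The value $J_\beta(X_0,Z)$ is finite. Moreover, $\mathrm{KL}(W\|\gamma)\ge\frac14\|W\|_2^2-d$, and $\hat\Psi$ lies above an affine function. So $V_\beta$ is finite. It is concave, being an infimum of affine functions of $Z$. Fix $\beta>0$.

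*(a) Near-minimizers are close.* Suppose that $Z$ has a density. Let $W_0$ and $W_1$ minimize $J_0(\cdot,Z)$ and $J_\beta(\cdot,Z)$, respectively, to within $\varepsilon$. Rearranging along $Z$ preserves their laws and does not decrease their correlation with $Z$. We may therefore assume that both are rearranged.

Put $y=\mathbb Eh(W_1)-\mathbb Eh(W_0)$ and $M=(W_0+W_1)/2$. By near-optimality,
$$J_0(W_1,Z)\le J_0(W_0,Z)+\beta y+\varepsilon,\qquad J_0(M,Z)\ge J_0(W_0,Z)-\varepsilon .$$
The second expression for $J_0$ and inequality (16) give
$$J_0(M,Z)\le\tfrac12J_0(W_0,Z)+\tfrac12J_0(W_1,Z)-\tfrac\lambda8\|W_0-W_1\|_2^2-(1-\lambda)\mathbb E\hat{\mathcal B}(W_0,W_1).$$
By (9), $(1-\lambda)\mathbb E\hat{\mathcal B}(W_0,W_1)\ge y^2/4$. Hence
$$\tfrac\lambda8\|W_0-W_1\|_2^2\le\tfrac12\beta y-\tfrac14y^2+\tfrac32\varepsilon\le\tfrac14\beta^2+\tfrac32\varepsilon.\tag{11}$$

*(b) The difference $V_0-V_\beta$ is Lipschitz.* Put $Z_i=\hat m(X_i)$ and $\dot Z=Z_1-Z_0$. For $\sigma>0$, the vector $Z(t)=Z_0+t\dot Z+\sigma\zeta$ has a density for every real $t$. Write $v_\beta(t)=V_\beta(Z(t))$.

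Take $W_0,W_1$ from (a) at $Z(t)$, and use them as competitors at $t-s$ and $t+s$:
$$v_0(t-s)\le v_0(t)+\varepsilon+s\,\mathbb E\langle W_0,\dot Z\rangle,\qquad v_\beta(t+s)\le v_\beta(t)+\varepsilon-s\,\mathbb E\langle W_1,\dot Z\rangle .$$
Add these inequalities, apply (11), and let $\varepsilon\to0$. For all real $s$,
$$v_\beta(t+s)-v_\beta(t)+v_0(t-s)-v_0(t)\le|s|\,\beta\sqrt{2/\lambda}\,\|\dot Z\|_2 .$$
Finite concave functions on $\mathbb R$ are locally Lipschitz. It follows that $|v_\beta'-v_0'|\le\beta\sqrt{2/\lambda}\,\|\dot Z\|_2$ almost everywhere. Integrate over $[0,1]$. We may then let $\sigma\to0$, because $\sigma\mapsto V_\beta(Z_i+\sigma\zeta)$ is also finite and concave on $\mathbb R$. We get
$$\big|(V_0-V_\beta)(Z_0)-(V_0-V_\beta)(Z_1)\big|\le\beta\sqrt{2/\lambda}\,\|\dot Z\|_2.\tag{12}$$

*(c) The difference recovers the mean of $h$.* By convexity, $\hat\Psi(\frac{x+w}2)\ge\hat\Psi(x)+\frac12\langle\hat m(x),w-x\rangle$. Together with (9), this gives
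$$\hat\Psi(w)-\hat\Psi(x)-\langle\hat m(x),w-x\rangle\ge2\hat{\mathcal B}(w,x)\ge(h(w)-h(x))^2.\tag{13}$$
Put $\kappa=\log(1/q)$ and $c_i=\mathbb E[\hat\Psi(X_i)-\langle X_i,Z_i\rangle]$. For every $\beta\ge0$,
$$-\beta^2/4\le V_\beta(Z_i)-c_i+\beta\,\mathbb Eh(X_i)\le\lambda\kappa .$$
Both bounds use the first expression for $J_\beta$. For the upper bound, take $W=X_i$. For the lower bound, drop the nonnegative divergence and use (13) with $y^2-\beta y\ge-\beta^2/4$.

Consequently, $(V_0-V_\beta)(Z_i)-\beta\,\mathbb Eh(X_i)$ lies in $[-\lambda\kappa,\ \lambda\kappa+\beta^2/4]$. By (12),
$$|\mathbb Eh(X_0)-\mathbb Eh(X_1)|\le\frac{2\lambda\kappa}\beta+\frac\beta4+\sqrt{2/\lambda}\,\|\dot Z\|_2 .$$
Taking the infimum over $\beta>0$ proves (10).

**Step 3: constructing $F$.** The function $\hat d=(1-e^{-\hat{\mathcal B}})^{1/2}$ is a continuous pseudometric, since it is a multiple of the Hellinger distance between fitted posteriors. We apply Lemma A.2 twice.

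First take the function $f$ and $\varrho=8\hat d$. A pair as in that lemma has $t\le1$ and $\hat d\le t/4$, so $\hat{\mathcal B}\le2\hat d^{\,2}\le t^2/8$. Then (6) gives $q\le(24\eta)^2/t^4$. We obtain a function $f_1$ with
$$\int(f-f_1)^2\hat p\le168\eta,\qquad(f_1(x)-f_1(x'))^2\le64\,\hat{\mathcal B}(x,x').$$
Clipping $f_1$ to $[0,1]$ preserves both properties. Thus $h=f_1/6$ satisfies (9).

Next take the function $h$ and $\varrho(x,x')=\ell\,|\hat m(x)-\hat m(x')|$, where $\ell=L/6\ge8$. For a pair as in Lemma A.2, inequality (10) with $\lambda=32/\ell^2$ gives
$$t\le\frac8\ell\sqrt{\log(1/q)}+\frac t2 .$$
Hence $q\le e^{-(t/t_0)^2}\le(t_0/t)^4$, where $t_0=16/\ell$. The function supplied by the lemma has the form $F_0\circ\hat m$, and $F_0$ extends to an $\ell$-Lipschitz function on $\mathbb R^d$.

Let $F$ be $6F_0$ clipped to $[0,1]$. Then $\int(f-F\circ\hat m)^2\hat p\le C(L^{-2}+\eta)$. For $L<48$, a constant $F$ satisfies the same bound. Every function $r$ with $|r|\le1$ obeys $\int r^2p\le2\int r^2\hat p+2\eta^2$, and $\eta\le\sqrt2$. This proves (2).

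Finally, put $e=\|\hat m-\psi\circ\phi\|$. Then
$$\|f-F\circ\psi\circ\phi\|^2\le C(L^{-2}+\eta)+2L^2e^2 .$$
The conditional expectation given $\phi(X)$ does at least as well. Taking the infimum over $L$ proves (3). ∎

### A.3 Proof of Theorem 4.1

Both $\mathbf 1\{A=a\}$ and $Y\mathbf 1\{A=a\}$ are tasks. Let $\pi_a$ and $w_a$ be their conditional means given $X$, and let bars denote conditional means given $\phi(X)$. Then $\mu_a=w_a/\pi_a$, and the corresponding regression on $\phi(X)$ is $\mu_a^\phi=\bar w_a/\bar\pi_a\in[0,1]$. Therefore
$$|\mu_a-\mu_a^\phi|\le\delta^{-1}\big(|w_a-\bar w_a|+|\pi_a-\bar\pi_a|\big).$$
So $\|\mu_a-\mu_a^\phi\|\le2\delta^{-1}\mathcal I(\phi)^{1/2}$, and (3) gives the first claim.

Since $\mathbb E[\pi_a(\mu_a-\mu_a^\phi)\mid\phi(X)]=0$,
$$|\mathbb E(\mu_a-\mu_a^\phi)|=\big|\mathbb E[(\mu_a-\mu_a^\phi)(1-\pi_a/\bar\pi_a)]\big|\le2\delta^{-2}\mathcal I(\phi).$$
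This gives the second claim.

For the third, round $\psi\circ\phi$ to the nearest of $J\le(R/r)^k$ ball centres. The rounded encoder has unsupervised error at most $\Delta+r$. In each cell and arm, estimate the mean outcome by the sample mean, or by zero if there are no observations. In a cell of probability $p_j$, the number of observations in either arm is binomial with success probability at least $\delta p_j$. The mean squared error there is thus at most $2/(n\delta p_j)$. The total risk is at most $C(\Delta+r+J/n)$. Take $r=(R^k/n)^{1/(k+1)}$. ∎

### A.4 Proof of Theorem 4.2

We use two standard results.

- Given a finite set $\mathcal P$ of densities and $N$ observations from $p$, one can select $\hat p\in\mathcal P$ with $\mathbb EH^2(p,\hat p)\le C\{\min_{p'\in\mathcal P}H^2(p,p')+\log(2|\mathcal P|)/N\}$ (Birgé, 2006).
- For responses in $[0,1]$ with regression function $f$, least squares over a finite class $\mathcal F$ of $[0,1]$-valued functions has risk at most $C\{\min_{f'\in\mathcal F}\|f'-f\|^2+\log(2|\mathcal F|)/n\}$ (Györfi et al., 2002, Theorem 7.1).

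**Step 1.** Let $p_G$ be the covariate density generated by $G$. By convexity of $H^2$, we have $H(p_G,p_{G'})\le\|G-G'\|_F$. Select $\hat G$ from a $1/N$-net of the Frobenius ball, of size at most $(3RN)^{Dd}$. The fitted denoiser is a function of the projection $\phi$ onto the column space of $\hat G$. Theorem 4.1 gives
$$\mathbb E\|\tau_\phi-\tau\|^2\le C\sqrt{Dd\Lambda/N}.$$

**Step 2.** Condition on $\hat G$. In orthonormal coordinates, $\phi(X)$ follows the same model in dimension at most $D$. The four regressions $\bar\pi_a,\bar w_a$ all have the form $f_{G,h}(x)=\mathbb E_G[h(U)\mid x]$. Here $h$ is $[0,1]$-valued and lies in a fixed Hölder ball of order $\alpha$.

The map $h\mapsto f_{G,h}$ is 1-Lipschitz in the supremum norm. Two unit Gaussian densities are at $L^1$ distance at most the distance between their means. Hence
$$\int|f_{G,h}-f_{G',h}|\,p_G\le\int|f_{G,h}\,p_G-f_{G',h}\,p_{G'}|+\int|p_G-p_{G'}|\le2\|G-G'\|_F.\tag{14}$$

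Use a $1/n$-net for $G$ and an $\epsilon$-net for $h$. The resulting class has logarithmic size at most $D^2\Lambda+C\epsilon^{-d^*/\alpha}$. With $\epsilon=n^{-\alpha/(2\alpha+d^*)}$, least squares estimates each regression with risk at most $C(\epsilon^2+D^2\Lambda/n)$. Form the two ratios, truncating the denominators at $\delta$ and the ratios at $1$. This estimates $\tau_\phi$ at the same rate.

Skipping Step 1 and taking $\phi(x)=x$ gives risk $C(\epsilon^2+Dd\Lambda/n)$. Use whichever version has the smaller bound.

**Step 3.** Approximate an analytic generator within $(nN)^{-2}$ by a polynomial map of degree $j=O(\Lambda)$. This changes the law of the data by $O(1/n)$ in total variation. By the argument for (14), it changes $\tau$ by $O(1/n)$ in mean square. The $D=(j+1)^{d^*}$ orthonormal tensor Legendre polynomials, divided by $D$, are admissible features. The polynomial map has a coefficient matrix of norm at most $2RD$ in these features, so Steps 1 and 2 apply. ∎

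### A.5 Proof of Proposition 6.1

Here $f(x)=\frac12+\frac12\tanh(ax)$ and $m=a(2f-1)$. Since $|X|\ge\frac12$ with probability at least $\frac12$, we have $\operatorname{Var}f(X)\ge ca^2$.

For $\hat p=\gamma$, we have $\hat m=0$ and $H^2(p,\gamma)\le\chi^2(p\|\gamma)=\cosh(a^2)-1\le a^4$. For $\hat p=p$, we have $\|m\|\le a^2\|X\|_2\le2a^2$.

If $F$ is $1/(4a)$-Lipschitz, the standard deviation of $F(m(X))$ is at most half that of $f(X)$. So $\|f-F\circ m\|^2\ge\frac14\operatorname{Var}f(X)$. ∎

### A.6 Proof of Theorem 6.2

Let $A$ be an independent fair coin, let $Y(0)=0$, and let $Y(1)$ be Bernoulli with mean $h(U)$. Then $\tau(X)=\mathbb E[h(U)\mid X]$. We prove the two terms separately.

**Step 1.** Take $S=(R'U,0)$, where $R'$ is a small constant multiple of $R$. Then $\mathbb E(\tau(X)-h(U))^2\le CR^{-2\min(\alpha,1)}$. From observations of $(U,A,Y)$ we can simulate all the data. Averaging $\hat\tau$ over $\xi$ then gives an estimator of $h$ with risk at most
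$$2\,\mathbb E\|\hat\tau-\tau\|^2+CR^{-2\min(\alpha,1)}.$$
The minimax risk for $h$ is at least $cn^{-2\alpha/(2\alpha+d^*)}$ (Stone, 1982). Since $R\ge Cn$, the remainder is at most half of this.

**Step 2.** Take $h(u)=u_{d^*}$ and $\sigma=2U_{d^*}-1$. Let $J$ index the interval containing $U_1$, so that $J$ and $\sigma$ are independent. Let $\mathcal W$ be a set of at least $\max(2,e^{cd})$ unit vectors in $\mathbb R^{d-1}$ with pairwise inner products at most $\frac12$. Draw $\omega_1,\dots,\omega_K$ independently and uniformly from $\mathcal W$. Set
$$S=(sJ,\ a\sigma\omega_J),\qquad a^2=c_0\min\big(1,Kd/n,\sqrt{Kd/N}\big),\qquad s=C_0\sqrt{\log(2nN)}.$$
These models belong to $\mathcal M(b_K,R)$.

Reveal $J$ for every sampled individual, and compare with the model in which $a=0$. A complete record has divergence at most $a^2/2$ from that model. An unlabelled record has divergence at most $\cosh(a^2)-1\le a^4$. For small $c_0$,
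$$\sum_jI(\omega_j;\text{data})\le na^2/2+Na^4\le\tfrac14K\log|\mathcal W|.$$
At least half of the $\omega_j$ therefore have information at most $\frac12\log|\mathcal W|$. By Fano's inequality, any estimator of such an $\omega_j$ errs with probability at least $0.1$.

Let $z$ denote the last $d-1$ covariates, and let $f_j(z)=\mathbb E[h(U)\mid z,J=j]$. The posterior density of $\sigma$ on $[-1,1]$ is proportional to $\exp(a\sigma\langle\omega_j,z\rangle-a^2\sigma^2/2)$. Hence $f_j(z)-\frac12$ has the sign of $\langle\omega_j,z\rangle$, and its magnitude is at least $c\min(1,a|\langle\omega_j,z\rangle|)$.

Given $J=j$, the density of $z$ is at least $e^{-1/2}\gamma$. Let $\bar\tau_j(z)$ be the average of $\hat\tau$ over the first covariate given $J=j$. If $\int(\bar\tau_j-f_j)^2\gamma\le c_1a^2$ for a small absolute $c_1$, then $\bar\tau_j-\frac12$ has the sign of $\langle\omega_j,z\rangle$ with $\gamma$-probability at least $0.9$. This identifies $\omega_j$, because the signs for distinct elements of $\mathcal W$ disagree with probability at least $\frac13$. It follows that $\mathbb E(\hat\tau(X)-f_J(z))^2\ge ca^2$ on average over the prior.

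Finally, $\tau(X)=\mathbb E[f_J(z)\mid X]$, and the first covariate determines $J$ except with probability at most $2e^{-s^2/8}$. So $\mathbb E(\tau(X)-f_J(z))^2\le2e^{-s^2/8}$, which is an arbitrarily small multiple of $a^2$ for large $C_0$. Thus $\mathbb E\|\hat\tau-\tau\|^2\ge ca^2$ for some model. Since $D\le(d^*+2)K$, the theorem follows. ∎

### A.7 Supporting lemmas

**Lemma A.1 (Brenier, McCann).** *Let $Z$, $X_0$ and $X_1$ be square-integrable random vectors with densities $\rho$, $\rho_0$ and $\rho_1$. There are convex functions $\Phi_i$ such that $W_i=\nabla\Phi_i(Z)$ has density $\rho_i$ and maximizes $\mathbb E\langle W,Z\rangle$ among vectors with that density. We call $W_i$ the rearrangement of $X_i$ along $Z$. The midpoint $M=(W_0+W_1)/2$ satisfies, for every measurable $\varphi\ge0$,*
$$\mathbb E\frac{\varphi(M)}{\sqrt{\rho_0(W_0)\rho_1(W_1)}}\le\int\varphi,\tag{15}$$
*and*
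$$\mathrm{KL}(M\|\gamma)\le\tfrac12\mathrm{KL}(W_0\|\gamma)+\tfrac12\mathrm{KL}(W_1\|\gamma)-\tfrac18\|W_0-W_1\|_2^2.\tag{16}$$

*Proof.* The first assertion is Brenier's theorem. We use two facts from McCann (1997, Section 4), with Hessians in the sense of Alexandrov. First, $\rho=\rho_i(\nabla\Phi_i)\det\nabla^2\Phi_i$ holds $\rho$-almost everywhere. Second, every convex $\Phi$ satisfies $\int\varphi(\nabla\Phi)\det\nabla^2\Phi\le\int\varphi$, where the left integral is over the interior of its domain.

Take $\Phi=(\Phi_0+\Phi_1)/2$. Log-concavity of the determinant gives $\sqrt{\det\nabla^2\Phi_0\det\nabla^2\Phi_1}\le\det\nabla^2\Phi$, and (15) follows.

By (15), $M$ has a density $\rho_M$. Taking $\varphi=\rho_M$ and applying Jensen's inequality yields
$$\mathbb E\log\rho_M(M)\le\tfrac12\mathbb E\log\rho_0(W_0)+\tfrac12\mathbb E\log\rho_1(W_1).$$
Adding the expectation of $\frac12|M|^2=\frac14|W_0|^2+\frac14|W_1|^2-\frac18|W_0-W_1|^2$ gives (16). ∎

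**Lemma A.2.** *Let $f:\mathbb R^d\to[0,1]$ be measurable, let $\varrho$ be a continuous pseudometric with $\varrho(\cdot,0)\in L^2(\hat p)$, and let $t_0\ge0$. Suppose that $q\le(t_0/t)^4$ whenever $t>0$ and some $q$-typical pair satisfies*
$$f(X_0)-f(X_1)\ge t,\qquad\varrho(X_0,X_1)\le2t\qquad\text{almost surely.}$$
*Then some function $f_1$ that is 1-Lipschitz for $\varrho$ satisfies $\int(f-f_1)^2\hat p\le7t_0^2$.*

*Proof.* The 1-Lipschitz functions for $\varrho$ form a convex subset of $L^2(\hat p)$. It is closed, because an almost everywhere limit is Lipschitz on a set of full measure and can be extended from that set. Let $f_1$ be the projection of $f$ onto this subset, and put $r=f-f_1$. We may assume that $r\ne0$ and, by taking limits, that $t_0>0$.

The optimality condition says that $f_1$ maximizes $\int rf'\hat p$ over 1-Lipschitz $f'$. In particular, $\int r\hat p=0$. By Kantorovich–Rubinstein duality (Villani, 2009, Theorem 5.10), this maximum equals the minimum of $\int\varrho\,d\Gamma$ over couplings $\Gamma$ of the measures $r_+\hat p$ and $r_-\hat p$. An optimal coupling therefore satisfies $f_1(x)-f_1(x')=\varrho(x,x')$ almost everywhere. Hence, $\Gamma$-almost everywhere,
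$$a(x,x'):=f(x)-f(x')=\varrho(x,x')+|r(x)|+|r(x')|>0 .$$

Let $d\Gamma'=d\Gamma/a$. Since $a$ exceeds both $|r(x)|$ and $|r(x')|$, the marginals of $\Gamma'$ have densities at most $\hat p$. Moreover,
$$\int r^2\hat p=\int\big(|r(x)|+|r(x')|\big)\,d\Gamma\le\int a^2\,d\Gamma'.$$

If $q=\Gamma'\{t<a\le2t\}$ is positive, the normalized restriction of $\Gamma'$ to this set is the law of a pair as in the hypothesis. So $q\le(t_0/t)^4$. Summing over $t=2^it_0$ gives
$$\int a^2\,d\Gamma'\le t_0^2+\sum_{i\ge0}4^{i+1}t_0^2\,16^{-i}\le7t_0^2 .\qquad∎$$
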